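\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\val}{\mathrm{val}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Differentially Private Summation with Three Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle et al.\ (2019) showed that $n$ parties in the shuffle model can sum real numbers with the error of the Laplace mechanism by sending $O(\log(n/\delta))$ messages of $O(\log n)$ bits each. They asked whether more than two messages are necessary. In later protocols with this error, the number of messages either grows with $n$ or $1/\delta$, or is bounded only in expectation.

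This note gives a protocol with the same error in which every party always sends three messages, of \emph{total} length $\frac12\log n+O(1)$ bits. It attains $\delta=\exp(-n^\tau)$ for any $\tau<1/2$. With $m\ge3$ messages and the same total length, it attains any $\tau<1-\frac{3}{2m}$. The length is optimal up to an additive constant. We prove that at this length neither the exponent $1-\frac3{2m}$ nor the number three can be improved, whatever the analyzer. For analyzers that add up their messages, two messages of any length force mean squared error $\Omega(\min\{n,\log(1/\delta)\})$.
\end{abstract}

\section*{A remark on earlier work}

Balle et al.~\cite{source} reduce private summation to the secure summation protocol of Ishai et al.~\cite{ikos}. Sharper analyses of that protocol~\cite{bbgn20,gmpv} give $O(1+\log(1/\delta)/\log n)$ messages of about $\frac32\log n$ bits each, and secure summation cannot avoid the growth with $1/\delta$~\cite{gmpv}. The analysis in~\cite{bbgn20} needs at least four messages, and for three messages that paper obtains mean squared error $O_{\epsilon,\delta}(n^{1/27})$. The protocols of~\cite{pure20,pure24} have $\delta=0$ and use $O(\log^3n)$ messages.

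The closest result is due to Ghazi et al.~\cite{gkmps}. They approach the Laplace error with $1+\tilde O(\log(1/\delta)/\sqrt n)$ messages in expectation, each of $\frac12\log n+O(1)$ bits. The number of messages has no worst-case bound, and even its expectation is polynomial in $n$ once $\tau>1/2$. Theorem~\ref{thm:main} fits everything a party ever sends into the length of one such message, up to $O(1)$ bits, for every $\tau<1$. For $\tau<1/2$ their expected number of messages remains smaller than ours.

From~\cite{gkmps} we take the idea of masking a histogram with noise that preserves its sum. The P\'olya noise comes from~\cite{gx,source}. Two ingredients are new. The masking is carried by the same messages as the input, with side effects that cancel between pairs of parties. The noise shares are bounded independently of $\delta$. Ideas used in the lower bounds are credited in Section~\ref{sec:lower}.

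\section{Preliminaries}

\paragraph{The shuffle model.} In this model~\cite{cheu,erl}, each of $n$ parties applies the same local randomizer $\cR:[0,1]\to\YY^m$ to its input, using private coins. The message space $\YY$ is finite, and the \emph{communication} is $B=m\lceil\log|\YY|\rceil$ bits per party. Logarithms are to base two. The analyzer's \emph{view} is the histogram in $\ZZ^{\YY}$ of all $nm$ messages. We write $\one_y$ for the histogram of a single message $y$. A protocol is $(\epsilon,\delta)$-differentially private if the views $H,H'$ on any two inputs differing at one party satisfy
\[
\PP(H\in F)\le e^\epsilon\,\PP(H'\in F)+\delta\qquad\text{for all sets }F.
\]
Its mean squared error is measured against $\sum_ix_i$ and maximized over $\vec x\in[0,1]^n$. Statistical distance is denoted $\SD$.

\paragraph{Randomized rounding.} Let $\fp(x,p)=\lfloor xp\rfloor+\mathrm{Ber}(xp-\lfloor xp\rfloor)$. Then $\fp(x,p)/p$ has mean $x$ and variance at most $1/(4p^2)$.

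\paragraph{P\'olya variables.} A P\'olya$(r,\alpha)$ variable $X$ has generating function $\EE z^X=\big(\frac{1-\alpha}{1-\alpha z}\big)^r$. If $X_i,X_i'$ for $i\le n_0$ are independent P\'olya$(1/n_0,\alpha)$ variables, then $\sum_i(X_i-X'_i)$ is discrete Laplace~\cite{gx}. That is, it equals $g\in\ZZ$ with probability $\frac{1-\alpha}{1+\alpha}\alpha^{|g|}$. Its variance is $2\alpha/(1-\alpha)^2\le2/\ln^2\alpha$.

\paragraph{Parameters.} Until Section~\ref{sec:lower} we fix an integer $m\ge3$, reals $\epsilon,\zeta>0$, and $0<\tau<1-\frac3{2m}$. Implied constants may depend on these, and $n$ is sufficiently large. Define $\epsilon_0\in(0,\epsilon)$ by $2/\epsilon_0^2=2/\epsilon^2+\zeta/2$. Let $K$ and $Q$ be the least powers of two with $K^m\ge\sqrt{n/\zeta}$ and $Q\ge\log^3n$. Put
\begin{gather*}
p=K^{m-1}/Q,\qquad R=\lceil\log^2n\rceil,\qquad D=\lceil n^\tau\log n\rceil,\qquad \kappa=1/\log^3n,\\
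\gamma=\frac{p^2}{n\log n},\qquad n_0=\lceil(1-2\gamma)n\rceil,\qquad\alpha=e^{-\epsilon_0/p}.
\end{gather*}
Note that $K=\Theta(n^{1/(2m)})$, $\gamma=o(1)$ and $\gamma n\ge D$.

\section{Distributed Masking}\label{sec:mask}

In place of secure summation we use a weaker guarantee: the analyzer cannot detect a small change to the histogram that preserves its sum. A few randomly chosen parties provide it, each giving up about one base-$K$ digit of precision.

Call the multiples of $1/p$ the \emph{grid}, and let $\rho(y)$ be $y$ rounded towards zero to the grid. With $j$ ranging over the integers, define the following subsets of the grid:
\begin{align*}
\cW_i&=\{jK^{-i}:|j|\le K\}\quad(1\le i\le m-2), & \cW_{m-1}&=\{j/p:|j|\le K\},\\
\cB&=\{j:|j|\le2R+1\}\cup\{\pm2^{-j}:1\le j\le\log p\}, & \cC&=\{j/p,\ jK/p:|j|\le K/Q\}.
\end{align*}
Then $\cC\subseteq\cW_{m-1}\cup\cW_{m-2}$, and every power of two in $[1/p,1]$ lies in some $\cW_i$. The message space is the symmetric set
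\[
\YY=\bigcup_{i=1}^{m-1}(\cW_i+\cW_i)\ \cup\ (\cC+\cB)\ \cup\ \{jK^{-(m-1)},\ jK^{-m}:|j|<K\}.
\]
Since $|\cC+\cB|=O(KR/Q)=o(K)$, we have $|\YY|\le5mK$. The \emph{value} of $v\in\ZZ^\YY$ is $\val(v)=\sum_yv_y\rho(y)$. We call $v$ \emph{neutral} if $\sum_yv_y=0$ and $\val(v)=0$.

For $i\le m-2$ let $i^*=m-1$, and for $i=m-1$ let $i^*=m-2$. Every grid point $z\in[0,1]$ has an \emph{$i$-split}
\[
z=z_1+\dots+z_{m-1},\qquad z_l\in\cW_l\text{ for all }l,\qquad z_{i^*}\in\cC.
\]
For $i\le m-2$, take the first $m-2$ terms of the base-$K$ expansion of $z$, followed by the remainder. (We always allow the leading digit to equal $K$.) For $i=m-1$, do the same and then rewrite the sum of the last two terms as $jK/p+j'/p$ with $0\le j'<K$. That sum is at most $K^{3-m}$, so $j\le K/Q$.

A \emph{rule} is a tuple $(i,y,a,b)$ with $1\le i\le m-1$, $y\in\YY$, $a\in\cW_i$, $b\in\cB$ and $\rho(y)=a+b$. There are $A=O(K\log^2n)$ rules. A party with input $x$ \emph{masks} as follows.
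\begin{enumerate}
\item Draw a uniform rule $(i,y,a,b)$ and two fair bits $r,s$. Let $z_1,\dots,z_{m-1}$ be the $i$-split of $z=\fp(x,p)/p$.
\item If $r=1$, replace $(y,a)$ by $(b,0)$. In either case, then subtract $a$ from $z_i$.
\item If $s=0$, send $(a,z_1,\dots,z_{m-1})$. If $s=1$, subtract $b$ from $z_{i^*}$ and send $(y,z_1,\dots,z_{m-1})$.
\end{enumerate}
All these messages lie in $\YY$, and their histogram has value $z$. Their sum is also $z$, except when $(r,s)=(0,1)$, where it is $z+y-\rho(y)$. The next lemma is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:mask}
Let parties $2,\dots,n$ hold arbitrary inputs and mask independently with probability $\gamma$. Let $I$ be the set that do so, and $M$ the histogram of their messages. There is an event $\cG$ of probability $1-e^{-\Omega(D)}$, determined by $I$ and the coins used in masking, such that
\[
\PP(M=h,\ \cG\mid I)\le e^{\kappa\|v\|_1}\,\PP(M=h+v\mid I)
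\]
for all $h\in\ZZ^\YY$ and all neutral $v$ with $\|v\|_1\le6mD$.
\end{lemma}

\section{Bounded Noise Addition}

The sum itself still needs noise. P\'olya shares are unbounded, and cutting them off only where their tail drops below $\delta$ would make the messages too long. We cut them off much earlier and add a rare uniform term. Any view produced by unusually large P\'olya shares is then far more likely to have come from the uniform terms.

A \emph{noise share} is a sum $Z=G+J$ of two independent variables. To draw $G$, take independent P\'olya$(1/n_0,\alpha)$ variables $X,X'$. Set $G=X-X'$ if $|X-X'|\le Rp$, and $G=0$ otherwise. The variable $J$ is uniform on $\{-Rp,\dots,Rp\}$ with probability $n^{-2}$, and is $0$ otherwise. Thus $Z$ is symmetric, $|Z|\le2Rp$, and
\begin{equation}\label{eq:share}
\frac{\EE Z^2}{p^2}\le\frac{2}{n_0\epsilon_0^2}+\frac{R^2}{n^2},\qquad
\PP(Z\ne0)\le2\big(1-(1-\alpha)^{1/n_0}\big)+\frac1{n^2}=O\Big(\frac{\log n}n\Big).
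\end{equation}

\begin{lemma}\label{lem:noise}
Let $\vec Z$ consist of $n_0$ independent noise shares. There is an event $\cG'$ of probability $1-e^{-\Omega(D)}$ with the following property. Let $c$ be an integer with $|c|\le p$. Let $\Phi,\Phi'$ be nonnegative functions on $\{-2Rp,\dots,2Rp\}^{n_0}$ such that
\[
\Phi(\vec z)\le e^{2m\kappa(1+d)}\,\Phi'(\vec z\,')
\]
whenever $\vec z,\vec z\,'$ differ in $d\le2D$ coordinates and $\sum_iz'_i=c+\sum_iz_i$. Then, uniformly in $c,\Phi,\Phi'$,
\[
\EE[\Phi(\vec Z);\cG']\le(e^{\epsilon_0}+o(1))\,\EE\Phi'(\vec Z).
\]
\end{lemma}

\begin{proof}
Let $L$ be the sum of $1[X>0]+X/p$ over all $2n_0$ P\'olya variables $X$ used in $\vec Z=\vec G+\vec J$. Put $\theta=\epsilon_0/2$. Since $\EE e^{\theta X/p}=(1+\sqrt\alpha)^{1/n_0}$,
\[
\EE e^{\theta(1[X>0]+X/p)}\le1+e^\theta\big(2^{1/n_0}-(1-\alpha)^{1/n_0}\big)=1+O(\log n/n).
\]
Markov's inequality therefore gives
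\begin{equation}\label{eq:tail}
\PP(L>t)\le n^{O(1)}e^{-\epsilon_0t/2}.
\end{equation}
Let $\cG'$ be the event that $L\le D$ and $\vec J$ has at most $D$ nonzero coordinates. It fails with probability at most $n^{O(1)}e^{-\epsilon_0D/2}+n^{-D}$.

First consider $L\le R/4$. Write $\Sigma=\sum_i(X_i-X_i')$. When $L\le R$ no share is cut off, so $\Sigma=\sum_iG_i$. For $|g|\le Rp/4$ we have $\PP(\Sigma=g+c)\ge n^{-O(1)}e^{-\epsilon_0R/4}$. By~\eqref{eq:tail}, $\PP(L>R)$ is an $o(1)$ fraction of this. Hence
\[
\PP(\Sigma=g)\le e^{\epsilon_0}\PP(\Sigma=g+c)\le(e^{\epsilon_0}+o(1))\,\PP(\Sigma=g+c,\ L\le R).
\]
Fix $\vec J$. Every value of $\Phi(\vec Z)$ on $\{\Sigma=g,L\le R/4\}$ is at most $e^{2m\kappa(1+2R)}=1+o(1)$ times every value of $\Phi'(\vec Z)$ on $\{\Sigma=g+c,L\le R\}$. Summing over $g$ and averaging over $\vec J$ gives
\[
\EE[\Phi(\vec Z);L\le R/4]\le(e^{\epsilon_0}+o(1))\,\EE\Phi'(\vec Z).
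\]

Now suppose that $\cG'$ holds and $t-1<L\le t$, for an integer $t\in(R/4,D]$. Then $|c+\sum_iG_i|\le(t+1)p$. We can spread this amount over $l=\lceil(t+1)/R\rceil$ zero coordinates of $\vec J$. This gives a vector $\vec J'\in\{-Rp,\dots,Rp\}^{n_0}$ with sum $c+\sum_iZ_i$, which differs from $\vec Z$ in at most $t+l\le2t$ coordinates. So
\[
\Phi(\vec Z)\le e^{6m\kappa t}\,\Psi_l(\vec J),
\]
where $\Psi_l(\vec J)$ is the sum of $\Phi'$ over the vectors in $\{-Rp,\dots,Rp\}^{n_0}$ within Hamming distance $l$ of $\vec J$.

Such a ball has at most $n^{2l}$ points, and a coordinate of $\vec J$ takes each of its values with probability at least $n^{-3}$. Also $\PP(\vec G=0)\ge(1-\alpha)^2$. Therefore
\[
\EE\Psi_l(\vec J)\le n^{5l}\,\EE\Phi'(\vec J)\le n^{5l+O(1)}\,\EE\Phi'(\vec Z).
\]
The variable $L$ is independent of $\vec J$, and $n^{O(l)}=e^{O(t/\log n)}$. By~\eqref{eq:tail}, all these values of $t$ together contribute at most
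\[
\sum_{t>R/4}e^{-\epsilon_0t/2+O(t/\log n)}\,\EE\Phi'(\vec Z)=o(1)\,\EE\Phi'(\vec Z).\qedhere
\]
\end{proof}

\section{Private Summation}

We now assemble the protocol, and then prove one lemma on its accuracy and one on its privacy.

\begin{framed}
\noindent\textbf{Algorithm 1: Analyzer.} Return the sum, as real numbers, of all messages.
\end{framed}

\begin{framed}
\noindent\textbf{Algorithm 2: Local Randomizer}, on input $x\in[0,1]$.
\begin{enumerate}
\item With probability $\gamma$, mask as in Section~\ref{sec:mask} and stop.
\item Let $\tilde x=\fp(x,K^m)/K^m$ and draw a noise share $Z$.
\item If $Z=0$, send the $m$ terms $j_1K^{-1},\dots,j_mK^{-m}$ of the base-$K$ expansion of $\tilde x$.
\item If $Z\ne0$, let $z=\rho(\tilde x)+Z/p$. Send $\lfloor z\rfloor$ and the $1$-split of $z-\lfloor z\rfloor$.
\end{enumerate}
\end{framed}

Every branch sends exactly $m$ elements of $\YY$. In both steps 3 and 4 the histogram sent has value
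\begin{equation}\label{eq:value}
\rho(\tilde x)+Z/p.
\end{equation}
For step 3, this holds because the first $m-2$ terms are on the grid and $1/p$ is a multiple of $K^{-(m-1)}$.

\begin{lemma}\label{lem:acc}
The protocol has mean squared error at most $2/\epsilon^2+\zeta$.
\end{lemma}

\begin{proof}
The error of a masking party is at most $2/p$ in magnitude. It has mean zero, because the set of rules is closed under negating $y,a,b$. The error of any other party is
\[
(\tilde x-x)+Z/p-1[Z\ne0]\,(\tilde x-\rho(\tilde x)).
\]
The last terms total at most $N/p$ in magnitude, where $N$ counts the nonzero shares. By~\eqref{eq:share}, $\EE(N/p)^2=O(\log^2n/p^2)=o(1)$. Without those terms the parties' errors are independent and centered, and their total variance is at most
\[
\frac{4\gamma n}{p^2}+\frac n{4K^{2m}}+\frac{2n}{n_0\epsilon_0^2}+\frac{R^2}n\le\frac2{\epsilon^2}+\frac{3\zeta}4+o(1).
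\]
The triangle inequality in $L^2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:priv}
The protocol is $(\epsilon,\exp(-n^\tau))$-differentially private.
\end{lemma}

\begin{proof}
Suppose the two inputs differ at party $1$. Couple its two executions so that they agree on whether to mask and on the noise share. The values of the two histograms it sends then differ by $c/p$, for an integer $c$ with $|c|\le p$.

Let $I,M,\cG$ be as in Lemma~\ref{lem:mask}. By a Chernoff bound, except with probability $e^{-\Omega(D)}$ at least $n_0$ of the parties $2,\dots,n$ lie outside $I$. Let $\vec Z$ be the noise shares of the first $n_0$ of them. Condition on such an $I$, on the messages of party $1$, and on all coins of the parties outside $I$ except those producing $\vec Z$.

The two views are now $H=M+g(\vec Z)$ and $H'=M+g'(\vec Z)$ for fixed functions $g,g'$, and $(M,\cG)$ is independent of $(\vec Z,\cG')$. By~\eqref{eq:value},
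\[
\val\big(g(\vec z)-g'(\vec z\,')\big)=\Big(c+\sum_iz_i-\sum_iz_i'\Big)\Big/p.
\]
If $\vec z$ and $\vec z\,'$ differ in $d$ coordinates, then $\|g(\vec z)-g'(\vec z\,')\|_1\le2m(1+d)$. Fix a histogram $h$. By Lemma~\ref{lem:mask}, the functions
\[
\Phi(\vec z)=\PP(M=h-g(\vec z),\ \cG\mid I),\qquad\Phi'(\vec z)=\PP(M=h-g'(\vec z)\mid I)
\]
satisfy the hypothesis of Lemma~\ref{lem:noise}. Since $\epsilon_0<\epsilon$, it follows that under our conditioning
\[
\PP(H=h,\ \cG,\ \cG')\le e^\epsilon\,\PP(H'=h).
\]
Sum over $h$ in any set and remove the conditioning. The discarded events have total probability $e^{-\Omega(D)}\le\exp(-n^\tau)$.
\end{proof}

Lemmas~\ref{lem:acc} and~\ref{lem:priv}, together with $|\YY|\le5mK$ and $K<2(n/\zeta)^{1/(2m)}$, give our main result.

\begin{theorem}\label{thm:main}
Let $m\ge3$, $\epsilon,\zeta>0$ and $0<\tau<1-\frac3{2m}$. For all sufficiently large $n$ there is an $(\epsilon,\exp(-n^\tau))$-differentially private shuffle protocol for real summation with mean squared error at most $2/\epsilon^2+\zeta$, in which every party sends exactly $m$ messages of total length at most
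\[
\tfrac12\log(n/\zeta)+m\log(20m)\quad\text{bits}.
\]
In particular, three messages and $\frac12\log(n/\zeta)+18$ bits suffice for every $\tau<1/2$.
\end{theorem}

The term $2/\epsilon^2$ is the error of the Laplace mechanism run by a trusted curator. The theorem is asymptotic, and we have not tried to reduce the value of $n$ at which it takes effect.

\section{Masking by Anonymity}\label{sec:proof}

This section proves Lemma~\ref{lem:mask}. Write $[y]=\one_y-\one_0$, and associate with the rule $(i,y,a,b)$ the neutral vector $[y]-[a]-[b]$. We first show that these vectors generate all neutral vectors efficiently.

\begin{lemma}\label{lem:gen}
Every neutral $v$ is a signed sum of $O(\|v\|_1\log^2n)$ rule vectors.
\end{lemma}

\begin{proof}
We have $v=\sum_yv_y[y]$. Adding or subtracting a rule vector exchanges $[y]$ with $[a]+[b]$ and preserves the value. Treat each of the at most $\|v\|_1$ terms $\pm[y]$ as follows.
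\begin{enumerate}
\item If $y$ is in the last set defining $\YY$, exchange $[y]$ for $[\rho(y)]$, using $b=0$ and $\rho(y)\in\cW_{m-1}$. Otherwise, if $y=a+b$ with $a\in\cC$ and $b\in\cB$, exchange $[y]$ for $[a]+[b]$.
\item For nonzero $y\in\cW_i+\cW_i$, let $b\in\cB$ be the leading term of its binary expansion, with the sign of $y$. Then $y-b\in\cW_i$ has fewer nonzero binary digits. So $O(\log n)$ exchanges leave only terms $[b]$ with $b\in\cB$.
\item Break each integer $b$ into $|b|$ terms $[\pm1]$, using $a=\pm1\in\cW_1$. This takes $O(R)$ exchanges in all.
\item Exchange $[-2^{-j}]$ for $-[2^{-j}]$, using $y=0$ and $a=-b=2^{-j}$.
\end{enumerate}
We now have $O(\|v\|_1\log^2n)$ terms $\pm[2^{-j}]$ with $0\le j\le\log p$. Cancel opposite terms, and exchange $2[2^{-j}]$ for $[2^{1-j}]$ whenever $j\ge1$. Each such step lowers the number of terms. At the end, every $[2^{-j}]$ with $j\ge1$ has coefficient $0$ or $\pm1$. The value is still zero. Considering the largest $j$ with a nonzero coefficient shows that no term remains.
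\end{proof}

The bit $s$ of a single party does not add a rule vector to the histogram, because it also changes a message that depends on the input. This side effect cancels between two suitably chosen parties.

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let
\[
T=\lfloor\gamma n/(40A)\rfloor=\Omega\big(n^{1-3/(2m)}/\log^9n\big).
\]
Then $T\ge|\cC|$ and $D/T\le n^{-\Omega(1)}$. Reveal $I$, and the rule and split of every party in $I$. Except with probability $Ae^{-\Omega(T)}$, each rule is drawn by at least $20T$ parties. Among them we can fix $9T$ disjoint pairs such that the two members of a pair have the same term $z_{i^*}\in\cC$ in their splits.

Call a pair \emph{useful} if its members have different bits $r$ and different bits $s$. Pairs are useful independently with probability $1/4$. So, except with probability $Ae^{-\Omega(T)}$, we can select $T$ useful pairs for every rule. Reveal this selection, all bits $r$, and all bits $s$ outside the selected pairs. One independent fair bit per selected pair remains hidden, namely which member has $s=1$.

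Take a selected pair with rule $(i,y,a,b)$ and common term $z_{i^*}=d$. Changing $s$ from $0$ to $1$ adds
\[
\one_y-\one_a+\one_{d-b}-\one_d\quad\text{if }r=0,\qquad\qquad\one_b-\one_0+\one_{d-b}-\one_d\quad\text{if }r=1
\]
to the histogram. The difference of these is the rule vector, whatever $d$ is. Hence, given what has been revealed,
\[
M=h_0+\sum_{j=1}^AN_jw_j,
\]
where $h_0$ is fixed, the $w_j$ are the rule vectors, and the $N_j$ are independent $\mathrm{Bin}(T,1/2)$ variables. Let $\cG$ be the event that the selection succeeds and $|N_j-T/2|\le\sqrt{TD}$ for all $j$. By Hoeffding's inequality it has probability $1-e^{-\Omega(D)}$.

By Lemma~\ref{lem:gen}, $v=\sum_ju_jw_j$ for an integer vector $\vec u$ with $\|\vec u\|_1=O(\|v\|_1\log^2n)\le\sqrt{TD}$. Consecutive binomial probabilities have ratio $(T-k)/(k+1)$, which is $1+O(\sqrt{D/T})$ when $|k-T/2|\le2\sqrt{TD}$. So every outcome $\vec k$ allowed by $\cG$ satisfies
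\[
\PP(\vec N=\vec k)\le e^{O(\|\vec u\|_1\sqrt{D/T})}\,\PP(\vec N=\vec k+\vec u)\le e^{\kappa\|v\|_1}\,\PP(\vec N=\vec k+\vec u).
\]
The map $\vec k\mapsto\vec k+\vec u$ is injective, and sends outcomes with $M=h$ to outcomes with $M=h+v$. Sum over $\vec k$ and average over everything revealed except $I$.
\end{proof}

\section{Optimality of the Parameters}\label{sec:lower}

We now consider an arbitrary $(\epsilon,\delta)$-differentially private protocol with mean squared error at most $V$, where $V\ge1$ and $n$ is large. It sends $m$ messages from a space of size $k$, so $k^m\le2^B$. Let $\cR_x(t)$ be the probability that a party with input $x$ sends the multiset $t$.

As in~\cite{blanket}, draw the inputs independently and uniformly from an interval, and tell the analyzer which party sent which multiset. The inputs remain independent given this information. So if $c(t)$ is the conditional mean of a party's input $x$ given its multiset $t$, then
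\begin{equation}\label{eq:bayes}
\EE(x-c(t))^2\le V/n.
\end{equation}

\begin{lemma}\label{lem:atom}
For every interval $U\subseteq[0,1]$ of length $1/3$,
\[
\sup_{x\in U,\,t}\cR_x(t)\ge2^{-B}\sqrt{n/(108V)}.
\]
In particular $B\ge\frac12\log(n/V)-4$, with or without privacy.
\end{lemma}

\begin{proof}
Call the supremum $\mu$ and draw $x$ from $U$. The joint density of $(x,t)$ is at most $3\mu$. So a multiset of probability $w_t$ contributes at least $w_t^3/(108\mu^2)$ to the left side of~\eqref{eq:bayes}. By convexity, $\sum_tw_t^3\ge4^{-B}$.
\end{proof}

\subsection{The Exponent}

The next bound exceeds $\frac12\log n$ by a multiple of $\log n$ as soon as $\tau>1-\frac3{2m}$.

\begin{theorem}\label{thm:exp}
Fix $m,\epsilon,V$ and $0<\tau\le1$. If $\delta\le\exp(-n^\tau)$, then
\[
B\ge\frac12\log n+\frac13\Big(\tau-1+\frac3{2m}\Big)\log n-O(1).
\]
\end{theorem}

\begin{proof}
We find a set of messages that one input almost always uses and another rarely uses. Apply~\eqref{eq:bayes} on $[0,1]$, and let $v(x)=\sum_t\cR_x(t)(x-c(t))^2$. Put
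\[
w=4\sqrt{e^\epsilon V/n},\qquad u=(8w)^{-1/m},\qquad\lambda=u/(12k^m).
\]

Call a message $y$ \emph{near} $x_0$ if $|c(t)-x_0|<\lambda$ for some $t$ containing $y$. At most $k^{m-1}$ multisets contain $y$, so a uniform $x_0$ has on average at most $2\lambda k^m=u/6$ near messages. By Markov's inequality we can fix $x_0$ with $v(x_0)\le3V/n$ and at most $u/2$ near messages. On input $x_0$, the expected number of messages sent that are not near is at most $3mV/(n\lambda^2)$. Hence all but at most $u$ elements of $\YY$ are \emph{rare}, meaning that on input $x_0$ each is sent with probability at most $6mV/(n\lambda^2u)$.

At most $u^m=1/(8w)$ multisets contain no rare message. Let $\cT_x=\{t:|c(t)-x|\le w\}$. For uniform $x$, each of the following holds with probability at least $3/4$:
\[
v(x)\le4V/n,\qquad|\cT_x|\le8wk^m,\qquad\text{every }t\in\cT_x\text{ contains a rare message.}
\]
Fix $x$ with all three properties, and let $F$ consist of one rare message from each $t\in\cT_x$. On input $x$, a party avoids $F$ with probability at most $v(x)/w^2\le e^{-\epsilon}/4$. On input $x_0$, it sends an element of $F$ with some probability
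\[
\beta\le8wk^m\cdot\frac{6mV}{n\lambda^2u}=O\big(8^Bn^{-3/2-3/(2m)}\big).
\]
Apply privacy to the inputs $(x_0,\dots,x_0)$ and $(x,x_0,\dots,x_0)$, and the event that no message lies in $F$. This gives $\delta\ge(1-\beta)^{n-1}(3/4-\beta)$. So either $\beta>1/4$ or $\delta\ge\frac12e^{-2\beta n}$. In both cases $\beta=\Omega(n^{\tau-1})$, and the claim follows.
\end{proof}

\subsection{Two Short Messages}

One message cannot give constant error~\cite{blanket}. We show that two cannot do so with $\frac12\log n+O(1)$ bits when $\delta\to0$. The reason is that noise made of pairs of messages has, in the direction of a pair, either large variance or tails too light for privacy.

\begin{lemma}\label{lem:line}
Let $H$ be the histogram of a Poisson number of i.i.d.\ pairs of messages, and let $u=\one_y+\one_{y'}$. For all $\sigma\ge1$ and $\xi>0$ there are a set $\cE\subseteq\ZZ^\YY$ with $\cE+u=\cE$ and a function $\phi$ with $\phi(h+u)=\phi(h)+1$ such that, for all $\lambda,z>0$,
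\begin{align}
\PP(H\in\cE,\ |\phi(H)|\ge z)&\le2\exp(\sigma^2e^{2\lambda}-\lambda z)+\xi,\label{eq:light}\\
\sum_{h\notin\cE}|\PP(H=h)-\PP(H=h+2u)|&\le O(1/\sigma)+4\xi.\label{eq:flat}
\end{align}
\end{lemma}

The proof uses the zero-freeness method of Heilmann and Lieb~\cite{hl}, together with a parity argument from~\cite{aasv} and a factorization from~\cite{lprs}. Call a polynomial \emph{stable} if it does not vanish when all its variables have positive real part. Differentiating a stable polynomial, or setting a variable to zero, gives a stable polynomial or zero~\cite{cosw}.

\begin{proof}
The numbers of copies of the different pairs are independent Poisson variables. Replace them by binomial variables, changing the law of $H$ by at most $\xi$ in statistical distance. It suffices to prove the bounds for the new law, without the terms in $\xi$.

The generating function of $H$ is now a product of factors $1-\eta+\eta z_az_b$ with $a,b\in\YY$ and $0\le\eta\le1$, so it is stable. Condition on the counts of all messages other than $y,y'$. The resulting generating function $F$ is stable, and the degrees of its monomials all have the same parity. We claim that after further conditioning on a line $h+\ZZ u$, the position along the line has a stable generating function.

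If $y=y'$, then $F(z)$ equals $F_0(z^2)$ or $zF_0(z^2)$, and $F_0$ is stable. Otherwise write
\[
F(sw,1/w)=w^{d}\sum_{j=0}^lF_j(s)\,w^{2j},\qquad F_0,F_l\not\equiv0,
\]
so that the $F_j$ are the unnormalized generating functions of the lines. Letting $w$ tend to $0$ and to $\infty$ along the positive reals, Hurwitz's theorem shows that $F_0$ and $F_l$ are stable. Fix $s$ with positive real part. The left side is nonzero for $w$ in an open sector of angle $\pi-|\arg s|$. So the roots of $\sum_jF_j(s)W^j$ are nonzero and lie in a sector of angle $2|\arg s|<\pi$. Their convex hull avoids the origin. By the Gauss--Lucas theorem, no derivative of order at most $l$ vanishes at $W=0$. Thus every $F_j(s)$ is nonzero, which proves the claim.

A stable generating function in one variable is a product of linear and quadratic factors with nonnegative coefficients. So the position along each line is a sum of independent $\{0,1,2\}$-valued variables. Let $\phi$ be the position minus its conditional mean, and let $\cE$ be the union of the lines with conditional variance at most $\sigma^2$. Lines of probability zero may be treated arbitrarily. Bennett's bound on the moment generating function gives~\eqref{eq:light}.

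For~\eqref{eq:flat}, a variable with probabilities $q_0,q_1,q_2$ has variance
\[
q_0q_1+q_1q_2+4q_0q_2\le6\max_{i<j}\min(q_i,q_j).
\]
It can therefore be sampled so that, with probability at least a third of its variance, it is a fair choice between two values. On a line outside $\cE$, Chebyshev's inequality shows that at least $\sigma^2/6$ such choices occur, except with probability $O(\sigma^{-2})$. At least half of them have the same gap, $1$ or $2$. Their binomial sum moves by $O(1/\sigma)$ in statistical distance when shifted by $2$.
\end{proof}

\begin{theorem}\label{thm:two}
Fix $\epsilon$ and $V$. If $m=2$ and $\delta\le1/2$, then
\[
B\ge\frac12\log n+\frac1{20}\log\min\{n,\log(1/\delta)\}-O(1).
\]
\end{theorem}

\begin{proof}
Let $q=c\sqrt n\,2^{-B}$ for a small constant $c>0$. Implied constants below do not depend on $c$. By Lemma~\ref{lem:atom}, taking $c$ small makes $q$ as small a constant as we need. The same lemma gives $x_0\le1/3$, $x_1\ge2/3$ and pairs $u_0,u_1$ with $\cR_{x_i}(u_i)\ge q$. We assume that $\min\{n,\log(1/\delta)\}\ge q^{-20}$ and derive a contradiction.

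Let $S_l$ be the histogram of $l$ parties holding $x_0$. Let $L$ be Poisson with mean $n$, and put $\pi_l=\PP(L=l)$, $H=S_L$ and $W=\lfloor q\sqrt n\rfloor$.

\emph{Privacy excludes lines of small variance.} Adding independent messages preserves privacy. So for $l\ge n-1$ and every set $F$,
\[
q\,\PP(S_l+u_1\in F)\le e^\epsilon\,\PP(S_{l+1}\in F)+\delta.
\]
Iterate this $j=\lceil q^{-16}\rceil$ times. Since $\pi_l\le2^j\pi_{l+j}$ for $l+j\le2n$, and $2e^\epsilon\le1/q$, we obtain
\[
\PP(H+ju_1\in F,\ n\le L\le n+W)\le q^{-2j}\big(\PP(H\in F)+j\delta\big).
\]
Apply Lemma~\ref{lem:line} with $u=u_1$, $\sigma=q^{-2}$ and $\xi$ sufficiently small. For $\lambda=6\ln(1/q)$ and $z=j/2$, the right side of~\eqref{eq:light} is at most $2(3q^3)^j+\xi$. Take $F=\{h\in\cE:\phi(h)\ge j/2\}$. Every $h\in\cE$ has either $\phi(h)\le-j/2$ or $h+ju_1\in F$. Hence
\[
\PP(H\in\cE,\ n\le L\le n+W)\le(1+q^{-2j})\big(2(3q^3)^j+\xi+j\delta\big)\le q^2.
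\]

\emph{Two copies of $u_1$ are nearly invisible.} For $l\ge n$ we have $\pi_{l+2}\le\pi_l$. Together with~\eqref{eq:flat} this gives
\[
\sum_{l=n}^{n+W}\pi_l\,\SD(S_l+2u_1,S_{l+2})\le\sum_{h:\ n\le\|h\|_1/2\le n+W}\big(\PP(H=h)-\PP(H=h+2u_1)\big)_+=O(q^2).
\]
These weights $\pi_l$ total $\Omega(q)$, so one of the distances is $O(q)$.

To pass to other values of $l$, compare the multisets of pairs that underlie $S_l+u_0$ and $S_{l+1}$. Their likelihood ratio is $N/\EE N$, where $N$ is the binomial number of copies of $u_0$ in the second. So $\SD(S_l+u_0,S_{l+1})\le(lq)^{-1/2}$. Applying this $O(W)$ times and cancelling the deterministic shifts yields
\begin{equation}\label{eq:invisible}
\SD(S_l+2u_1,S_{l+2})=O(\sqrt q)\qquad\text{for all }n-W\le l\le n.
\end{equation}

\emph{This contradicts accuracy.} Let $s$ be a large constant. Give the input $x_1$ to a Poisson number of parties, with mean $s/\cR_{x_1}(u_1)$, and give $x_0$ to the others. Of the first group, let $a$ send $u_1$ and let $b$ send some other pair. Then $a$ and $b$ are independent, and $a$ is Poisson with mean $s$. We discard the event $a+b>W$, which has probability $O(sq)$.

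The output of the protocol together with $b$ gives an estimate of $a$. By Chebyshev's inequality, it is within $6\sqrt V$ of $a$ with probability at least $3/4$. By~\eqref{eq:invisible}, however, the view given $(a,b)$ is within distance $O(a\sqrt q)$ of a law that depends only on $b$ and the parity of $a$. An estimate made from these alone is within $6\sqrt V$ of $a$ with probability $O(\sqrt{V/s})$. Thus
\[
3/4\le O(\sqrt{V/s})+O(s\sqrt q),
\]
which fails if we first choose $s$ large and then $c$ small.
\end{proof}

\subsection{Two Messages of Any Length}

Call an analyzer \emph{additive} if there are $f:\YY\to\mathbb R$ and a modulus $\theta\ge n$ such that its output is congruent modulo $\theta$ to the sum of $f$ over all messages. Our analyzer is additive, as are those of~\cite{source,gkmps}. For such analyzers we answer the question of Balle et al.~\cite{source}: two messages are not enough when $\delta\to0$. The proof compares moment generating functions, as~\cite{pure20} does for $\delta=0$.

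\begin{theorem}\label{thm:add}
If $m=2$ and the analyzer is additive, then $V=\Omega_\epsilon(\min\{n,\log(1/\delta)\})$.
\end{theorem}

\begin{proof}
We may assume that $V/n$ is below a small constant depending on $\epsilon$. Choose $\omega\in(2\pi/\theta)\ZZ$ with $1/20\le\omega\sqrt V\le1/10$. Let
\[
\chi_x=\EE\exp\big(\mathrm i\,\omega(f(y)+f(y')-x)\big),\qquad(y,y')=\cR(x).
\]
Accuracy gives $|\prod_i\chi_{x_i}-1|\le1/10$ on every input. So $|\chi_x|=1-O(1/n)$. Also, for every $j\le n$, the power $(\chi_x/\chi_0)^j$ is a ratio of two such products and has argument at most $1/4$ in magnitude. Hence $|\arg(\chi_x/\chi_0)|\le1/(4n)$.

Put $\psi_0=\omega f-\frac12\arg\chi_0$, and let $\|\cdot\|$ denote distance to $2\pi\ZZ$. We have shown that $\EE\cos(\psi_0(y)+\psi_0(y')-\omega x)=1-O(1/n)$. So, with $l=\lceil2/\omega\rceil$ and $\psi=l\psi_0$,
\begin{equation}\label{eq:phase}
\EE\|\psi(y)+\psi(y')-l\omega x\|^2=O(V/n)\qquad\text{for all }x\in[0,1].
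\end{equation}

Let $g(z)$ be one of the four functions $\pm\sin z$, $\pm\sin2z$, and let $G=g(\psi(y))+g(\psi(y'))$. Each $g$ is odd, $2\pi$-periodic and $2$-Lipschitz. By~\eqref{eq:phase}, on input $0$ we have $\EE G^2=O(V/n)$.

Now take the input $x=\pi/(2l\omega)<1$. At the points $\pi/4+w$ and $\pi/4-w$, the four functions have sums $\pm\sqrt2\cos w$ and $\pm2\cos2w$. One of these is at least $1/\sqrt2$. By~\eqref{eq:phase}, $\|\psi(y)+\psi(y')-\pi/2\|\le1/10$ with probability at least $4/5$. So we can fix $g$ such that $\PP(G\ge1/2)\ge1/5$ on input $x$.

Define $\lambda$ by $e^{\lambda/2}=10(e^\epsilon+2)$. Then $\EE e^{\lambda G}$ is at least $2(e^\epsilon+2)$ on input $x$, and at most $2$ on input $0$. Let $\mu$ be the mean of $G$ on input $0$, and let
\[
\Lambda=\exp\Big(\lambda\sum_{i=1}^n(G_i-\mu)\Big),
\]
which is a function of the view. Write $\EE$ and $\EE'$ for expectations on the inputs $(0,\dots,0)$ and $(x,0,\dots,0)$. Jensen's inequality, independence and $|G|\le2$ give
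\[
\EE\Lambda\ge1,\qquad\EE'\Lambda\ge(e^\epsilon+2)\,\EE\Lambda,\qquad U:=\EE'\Lambda^2=e^{O_\epsilon(V)}.
\]
Since $\min(\Lambda,U)\ge\Lambda-\Lambda^2/U$, privacy implies
\[
\EE'\Lambda-1\le\EE'\min(\Lambda,U)\le e^\epsilon\,\EE\Lambda+\delta U.
\]
Therefore $\delta\ge1/U=e^{-O_\epsilon(V)}$.
\end{proof}

\begin{remark}
Fix $m$ and $\tau>0$. Constant error with $\frac12\log n+O(1)$ bits and $\delta=\exp(-n^\tau)$ is possible if $m\ge3$ and $\tau<1-\frac3{2m}$. It is impossible if $m\le2$ or $\tau>1-\frac3{2m}$. We do not decide the endpoint $\tau=1-\frac3{2m}$. One case of the question in~\cite{source} also remains open: Theorems~\ref{thm:two} and~\ref{thm:add} do not exclude a two-message protocol that uses both longer messages and a non-additive analyzer.
\end{remark}

\end{document}
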